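\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\renewcommand{\d}{\mathrm{d}}
\newcommand{\esssup}{\mathop{\mathrm{ess\,sup}}}
\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\HH}{\mathfrak{H}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Pontryagin's Maximum Principle without the Second-Order Adjoint for Heat Equations Driven by a Fractional Noise and a Standard Brownian Motion}
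\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a semilinear heat equation with a linear multiplicative noise of divergence type, fractional in time with Hurst parameter $H\in(0,1)$, and an independent Brownian noise whose coefficient is controlled. The control is adapted to both noises, does not depend on the space variable, and takes values in an arbitrary Polish space. We assume a second moment bound for the linear equation, and we consider problems with bounded, spatially square integrable, possibly random coefficients which are $C^1$ in the state. We prove that the optimal controls of all such problems minimize the ordinary Hamiltonian, with no second-order term, if and only if $H\ne1/2$ and the spatial profile of the fractional noise has no plateau. The same condition is equivalent to a relaxation theorem in which the It\^o coefficient is averaged linearly and the states converge strongly. The proof uses an anticipative Girsanov transformation along a random path.
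\end{abstract}

\section{Introduction}

We consider the optimal control of a heat equation perturbed by two independent noises, one Brownian and one fractional in time. For $t\in[0,T]$ and $x\in\R^d$, the state $X^u=X^u_t(x)$ obeys
\begin{equation}\label{state}
\left\{
\begin{array}{l}
\d X^u_t=\big[\frac12\Delta X^u_t+b(t,x,X^u_t,u_t)\big]\d t+\beta(t,x,X^u_t,u_t)\,\d W_t+\sum_j\sigma_j(x)X^u_t\,\d B^H_j(t),\\[2pt]
X^u_0=x_0.
\end{array}\right.
\end{equation}
Here $W$ is a standard Brownian motion, the $B^H_j$ are finitely or countably many independent fractional Brownian motions with Hurst parameter $H\in(0,1)$, and the last term is an extended divergence. The control $u$ is adapted to both noises and does not depend on $x$. It takes values in a Polish space $U$ and is chosen to minimize
\begin{equation}\label{cost}
J(u)=\E\left[\int_{\R^d}\Phi(x,X^u_T(x))\,\d x+\int_0^T\!\!\int_{\R^d}f(t,x,X^u_t(x),u_t)\,\d x\,\d t\right].
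\end{equation}

For It\^o equations, a first-order adjoint process suffices when the control domain is convex or the diffusion coefficient is uncontrolled; see Bismut \cite{Bi} and Bensoussan \cite{Be}. Peng \cite{P90} showed that in general the Hamiltonian has to be corrected by a quadratic term, which involves a second adjoint process. For stochastic partial differential equations this process is operator valued, and its construction is the main difficulty in Du and Meng \cite{DM}, Fuhrman \textit{et al.} \cite{FHT}, L\"u and Zhang \cite{LZ}, and Stannat and Wessels \cite{SW}. The correction has a counterpart in the theory of relaxed controls: rapid switching between actions averages $\beta^2$ rather than $\beta$; see El Karoui \textit{et al.} \cite{ENJ} and, recently, Kotlov \cite{Ko}.

Maximum principles for fractional noise with $H>1/2$ were obtained by Biagini \textit{et al.} \cite{BHOS} and Han \textit{et al.} \cite{HHS}. Our starting point is the work of Buckdahn and Jing \cite{BJ}. They treat a scalar equation containing the divergence term $\sigma(t)X\,\d B^H$, $H<1/2$. They remove this term by an anticipative Girsanov transformation (Buckdahn \cite{Bu}, Jing and Le\'on \cite{JL}) and arrive at Peng's inequality with both adjoint processes. For pathwise integrals, see Zheng and Hu \cite{ZH}, Horst and Zhang \cite{HZ}, and Friz \textit{et al.} \cite{FHTZ}; the last paper allows a nonlinear rough coefficient and again obtains Peng's correction. These results suggest that a fractional noise changes the adjoint equations but leaves the form of the principle intact.

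We show that this is false for (\ref{state}). Say that $\sigma=(\sigma_j)$ has a \emph{plateau} if a Brownian path in $\R^d$ can stay for some time in a level set of $\sigma$ with positive probability. Under hypotheses (H1) and (H2) below, Theorem \ref{main} states that three properties are equivalent:
\begin{itemize}
\item $H\neq1/2$ and $\sigma$ has no plateau;
\item in every problem, the equation obtained by averaging $b$ and $\beta$ \emph{linearly} over the actions can be approximated by ordinary controls, with strong convergence of the states and convergence of the costs;
\item in every problem, every optimal control minimizes the ordinary Hamiltonian.
\end{itemize}
Thus a term $\ep\sin(x_1)X\,\d B^H$, with any $\ep\ne0$ and any $H\neq1/2$, removes the second-order adjoint from the maximum principle. No convexity of $U$ is needed, and one derivative of the coefficients is enough. For $H>1/2$ the theorem also covers the usual spatially homogeneous noises under Dalang's condition, including white noise in space when $d=1$.

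The transformation of \cite{BJ} shifts the fractional path by a deterministic function. When $\sigma$ depends on $x$, the noise does not commute with the Laplacian, and neither this transformation nor the formulas of Duncan \textit{et al.} \cite{DMP} apply. We shift instead by a function built from the values of $\sigma$ along an auxiliary Brownian path. If $H\ne1/2$, this shift also moves the \emph{past} of the noise, and in the absence of plateaus two independent paths move it differently. The state therefore averages the actions taken in a continuum of scenarios. We cut the scenarios into small cells, draw the action independently in each cell, and prove a law of large numbers. This law acts on the It\^o integrand before it is integrated against $W$, which is why $\beta$ is averaged linearly.

Several ingredients come from elsewhere. Feynman--Kac formulas for the linear equation are developed in Hu \textit{et al.} \cite{HHNT} and Chen \textit{et al.} \cite{CHKN}. Reading such a formula as a randomized shift of a Gaussian measure is the point of view of Shamov \cite{Sh}. Our weighted norm is a relative entropy in the sense of Michel \textit{et al.} \cite{MMP}. The averaging resembles the enhancement of dissipation by a flow studied by Constantin \textit{et al.} \cite{CKRZ}, here with a shear flow on Wiener space. Our perturbations are related to the diffuse variations of deterministic control theory (Li and Yong \cite{LY}), but they oscillate in the scenario rather than in time or space.

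The effect depends on the divergence interpretation of the integral and on the controller observing the fractional noise. As in \cite{BJ}, the fractional term is linear and uncontrolled. We allow random coefficients, and our proof that a plateau destroys the first-order principle uses a random running cost.

Section 2 introduces the noise, the integral and the random Girsanov transformation. Section 3 contains the relaxation theorem and the maximum principle. Section 4 proves that our condition is necessary and compares the result with the classical case. The proofs concerning the linear propagator and the solvability of the state and adjoint equations are collected in the Appendix.

\section{Preliminaries}

\subsection{General Setting and Fractional Noise}

Let $(\Omega_1,\PP_1)$ be the Wiener space over $[0,T]$, with canonical process $W$. Let $\mathbb J$ be $\mathbb N$ or a finite initial segment of $\mathbb N$. On $\Omega_2=C([0,T])^{\mathbb J}$, let $\PP_2$ make the coordinates $B_j=B^H_j$ independent centered Gaussian processes with covariance
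\[
R_H(t,s)=\tfrac12\big(t^{2H}+s^{2H}-|t-s|^{2H}\big).
\]
We work on the product $(\Omega,\PP)$ of these spaces and write $\E_1,\E_2,\E$ for the three expectations. The natural filtrations of the noises are $(\F^W_t)$ and $(\F^B_t)$. Progressive measurability refers to $\F_t=\F^W_t\otimes\F^B_t$. We put $\G_N=\sigma\{B_j,\ j\le N\}$. The letter $\omega$ denotes a point of $\Omega_2$, and a function of $(x,\omega)$ is called $\G$-measurable if it is $\mathcal B(\R^d)\otimes\G$-measurable. The constant $C$ may change from line to line.

Let $\HH$ be the completion of the step functions for $\langle\one_{[0,t]},\one_{[0,s]}\rangle_\HH=R_H(t,s)$, and let $B_j(\varphi)$ be the Wiener integral of $\varphi\in\HH$. Set $\hat\varphi(t)=\langle\varphi,\one_{[0,t]}\rangle_\HH$, and let $\mathcal D$ be the set of $\varphi$ for which $\hat\varphi$ is absolutely continuous. It contains the step functions, since
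\begin{equation}\label{dR}
\partial_tR_H(t,r)=H\big(t^{2H-1}-\mathrm{sgn}(t-r)|t-r|^{2H-1}\big).
\end{equation}
If $g$ is H\"older continuous of order $\gamma>(1/2-H)^+$ on $[s,t]$, its dyadic step approximations converge geometrically in $\HH$ to an element $g\one_{[s,t]}$, and
\begin{equation}\label{holder}
\|g\one_{[s,t]}\|_\HH\le C\|g\|_{C^\gamma},\qquad
\langle g\one_{[s,t]},\varphi\rangle_\HH=\int_s^tg(r)\hat\varphi'(r)\,\d r,\quad\varphi\in\mathcal D.
\end{equation}
Indeed, for consecutive intervals $I_i$ of equal length $h$ we have $\|\sum c_i\one_{I_i}\|^2_\HH\le Ch^{2H\wedge1}\sum c_i^2$, and one sums over the dyadic levels. The same argument applies to $\ell^2$-valued $g$, with $\ell^2(\HH)$ in place of $\HH$.

Throughout, each $\sigma_j:\R^d\to\R$ is bounded and H\"older continuous of some order $\alpha>(1-2H)^+$. No summability in $j$ is assumed.

\subsection{Extended Divergence Operator}

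We use the extended divergence of Cheridito and Nualart \cite{CN} and Le\'on and Nualart \cite{LN}. Let $\mathcal S$ be the class of functionals $F=\phi(B_{j_1}(\varphi_1),\dots,B_{j_n}(\varphi_n))$, where $\varphi_i\in\mathcal D$ and $\phi$ is a smooth complex function which is bounded together with its derivatives. Put
\[
\mathbb D_{t,x}F=\sum_{i=1}^n\partial_i\phi(B_{j_1}(\varphi_1),\dots,B_{j_n}(\varphi_n))\,\sigma_{j_i}(x)\hat\varphi_i'(t).
\]
In the notation of \cite{BJ}, $\hat\varphi'$ is $\mathcal K^*\mathcal K\varphi$.

\begin{definition}
Let $Y$ be a measurable field with $\sup_t\E\int|Y_t|\,\d x<\infty$. Its extended divergence, if it exists, is the element $\delta^B(Y)\in L^2(\Omega)$ such that
\[
\E\big[\eta F\delta^B(Y)\big]=\E\Big[\eta\int_0^T\!\!\int_{\R^d}Y_t(x)\,\mathbb D_{t,x}F\,\d x\,\d t\Big]\qquad\text{for all }F\in\mathcal S,\ \eta\in L^\infty(\Omega_1).
\]
\end{definition}

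By Fourier inversion and a cutoff, it suffices to test with $F_\varphi=\exp(i\sum_jB_j(\varphi_j))$, where the $\varphi_j\in\mathcal D$ vanish for large $j$. For these functionals,
\begin{equation}\label{aphi}
\mathbb D_{t,x}F_\varphi=i\,a_\varphi(t,x)F_\varphi,\qquad a_\varphi(t,x)=\sum_j\sigma_j(x)\hat\varphi_j'(t),\qquad\int_0^T\|a_\varphi(t,\cdot)\|_\infty\,\d t<\infty.
\end{equation}

\subsection{Random Girsanov Transformations}

Fix $s\le t$ and a path $z:[s,t]\to\R^d$ which is H\"older continuous of every order below $1/2$. By (\ref{holder}), $k^z_j=\sigma_j(z_\cdot)\one_{[s,t]}$ belongs to $\HH$, and
\[
\hat k^z_j(r)=\int_s^t\sigma_j(z_q)\,\partial_qR_H(q,r)\,\d q,\qquad r\in[0,T].
\]
Suppressing $s$ and $t$ from the notation, we define
\[
\T^z\omega=(\omega_j+\hat k^z_j)_j,\qquad\A^z\omega=(\omega_j-\hat k^z_j)_j,\qquad
\kappa^z_N=\exp\sum_{j\le N}\Big(B_j(k^z_j)-\frac12\|k^z_j\|_\HH^2\Big).
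\]
The dyadic approximations give a version of $\kappa^z_N$ which is $\F^B_t$-measurable and jointly measurable in all its variables. For $\G_N$-measurable $G\ge0$, the Cameron--Martin theorem gives
\begin{equation}\label{CM}
\E_2[G(\T^z)]=\E_2[G\kappa^z_N].
\end{equation}
We also have $\E_2[\kappa_N^z\kappa_N^{z'}]=e^{Q_N(z,z')}$, where $Q_N(z,z')=\sum_{j\le N}\langle k^z_j,k^{z'}_j\rangle_\HH$.

Under $\bP_{s,x}$, $Z$ is an auxiliary Brownian motion in $\R^d$ starting from $Z_s=x$. Under $\bP^{t,x}$, $Z$ and $Z'$ are independent Brownian motions run backward from $Z_t=Z'_t=x$. Our hypothesis on the noise is the following.

\medskip
\noindent\textbf{(H1)} $\Lambda:=\sup\bE^{t,x}\big[e^{4Q_N(Z,Z')}\big]<\infty$, where the supremum is over $N$, $x\in\R^d$ and $0\le s\le t\le T$.
\medskip

The expectation in (H1) is the second moment of the Feynman--Kac solution of the linear equation with initial value $1$ and noise coefficients $2\sigma_1,\dots,2\sigma_N$. In particular $\Lambda\ge1$.

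\begin{definition}
We say that $\sigma$ has a \emph{plateau} if there are $\lambda\in\R^{\mathbb J}$, $x\in\R^d$ and $t>0$ such that $\bP_{0,x}(\sigma(Z_r)=\lambda\text{ for all }r\le t)>0$.
\end{definition}

There is a plateau if $\sigma$ is constant on a ball. There is none if every level set of $\sigma$ is Lebesgue null.

\begin{remark}
1. For every $H\in(0,1)$, (H1) holds if $\sigma:\R^d\to\ell^2$ is bounded and H\"older continuous of order $\alpha>(1-2H)^+$; compare \cite{CHKN}. We may assume $\alpha<1$. For $\gamma<1/2$ close to $1/2$, (\ref{holder}) bounds $\sum_j\|k_j^Z\|_\HH^2$ by $C(1+[Z]_\gamma^{2\alpha})$, where $[Z]_\gamma$ is the H\"older seminorm. Fernique's theorem then gives all exponential moments.

2. Let $H>1/2$, and consider a spatially homogeneous noise with nonnegative covariance and spectral measure $\nu$, such that $\int(1+|\xi|^2)^{-1}\nu(\d\xi)<\infty$. It has the above form with $\sigma_j(x)=\int e^{ix\cdot\xi}e_j(\xi)\nu(\d\xi)$. Here $(e_j)$ is an orthonormal basis of the Hermitian functions in $L^2(\nu)$, each supported in one of the annuli $\{n\le|\xi|<n+1\}$. Expanding the exponential, the expectation in (H1) equals $\sum_n4^nn!\|f^N_n\|^2$, where $f^N_n$ is the projection onto the first $N$ modes of the $n$th chaos kernel of the linear equation. The estimates proving \cite[Theorem 3.2]{HHNT} bound this series for the unprojected kernels, uniformly in $x$ and $t-s\le T$. Hence (H1) holds. If $\nu$ is not concentrated at $0$, each level set of $\sigma$ lies in a countable union of hyperplanes, so there is no plateau.
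\end{remark}

On $\R^d\times\Omega_2$ put $m=\d x\otimes\PP_2$ and $\langle g,G\rangle=\int gG\,\d m$. The Brownian motion and the shifted noise together form a Markov process, with transition operators
\[
\Pi_{s,t}G(x,\omega)=\bE_{s,x}\big[G(Z_t,\T^Z\omega)\big].
\]
The propagator of the linear part of (\ref{state}) is dual to $\Pi_{s,t}$.

\begin{lemma}\label{prop}
Assume (H1). There are positive linear operators $S_{t,s}$, $s\le t$, determined by
\begin{equation}\label{dual}
\langle S_{t,s}g,G\rangle=\langle g,\Pi_{s,t}G\rangle,\qquad g,G\ge0,
\end{equation}
with the following properties.
\begin{enumerate}
\item[(a)] $S_{t,r}S_{r,s}=S_{t,s}$. If $g$ is nonnegative or bounded, and $g^N=\E_2[g\,|\,\G_N]$, then
\begin{equation}\label{FK}
\E_2[S_{t,s}g\,|\,\G_N](x,\omega)=\bE^{t,x}\big[\kappa^Z_N(\omega)\,g^N(Z_s,\A^Z\omega)\big].
\end{equation}
\item[(b)] The function $\rho_{t,s}=S_{t,s}1$ is $\F^B_t$-measurable. For a.e.\ $x$ it satisfies $\E_2\rho_{t,s}=1$, $\E_2\rho_{t,s}^2\le\Lambda$ and $\E_2\rho_{t,s}^{-1}\le\Lambda$.
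\item[(c)] Put $\rho_t=\rho_{t,0}$, $\|g\|_t^2=\int g^2\rho_t^{-1}\d m$ and $\|G\|_{t,*}^2=\int G^2\rho_t\,\d m$. Let $V_t$ and $V_t^*$ be the Hilbert spaces of $\F^B_t$-measurable functions with these norms, in duality through $\langle\cdot,\cdot\rangle$. Then $\|S_{t,s}g\|_t\le\|g\|_s$ for all $g$, and $S_{t,s}$ maps $V_s$ into $V_t$. Its adjoint is the contraction
\[
S^*_{t,s}:V^*_t\to V^*_s,\qquad S^*_{t,s}G=\E_2[\Pi_{s,t}G\,|\,\F^B_s].
\]
\item[(d)] If $t>0$, $G\in V^*_t$ and $S^*_{t,s}G=0$ for all rational $s<t$, then $G=0$.
\end{enumerate}
\end{lemma}

The proof is in the Appendix. Part (b) gives, for deterministic $\ell\in L^2(\R^d)$,
\begin{equation}\label{ell}
\|\ell\|_t^2\le\Lambda\|\ell\|_{L^2}^2,\qquad\|\ell\|_{t,*}=\|\ell\|_{L^2},\qquad\langle|g|,|\ell|\rangle\le\|\ell\|_{L^2}\|g\|_t.
\end{equation}
Let $\V$ be the space of progressive fields with $\int_0^T\E_1\|g_t\|_t^2\,\d t<\infty$, and define $\V^*$ in the same way with $\|\cdot\|_{t,*}$. For $g,h\in\V$ we put
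\[
I_t(g,h)=\int_0^tS_{t,s}g_s\,\d s+\int_0^tS_{t,s}h_s\,\d W_s.
\]
For fixed $t$ these are $V_t$-valued integrals on $\Omega_1$. Letting $N\to\infty$ in (\ref{FK}) gives versions of the integrands which are jointly measurable in all variables. Hence $I(g,h)$ has a progressive version, which we always use. By the It\^o isometry and (c),
\begin{equation}\label{basic}
\E_1\|I_t(g,h)\|_t^2\le C\int_0^t\E_1\big[\|S_{t,s}g_s\|_t^2+\|S_{t,s}h_s\|_t^2\big]\d s\le C\int_0^t\E_1\big[\|g_s\|_s^2+\|h_s\|_s^2\big]\d s.
\end{equation}

\section{Relaxation and the Maximum Principle}

\subsection{The Stochastic Control Problem}

A \emph{problem} consists of a nonempty Polish space $U$, a deterministic initial state $x_0$, and real functions $b,\beta,f$ of $(t,x,y,a)\in[0,T]\times\R^d\times\R\times U$ and $\Phi$ of $(x,y)$. These functions may be random: $b,\beta,f$ are progressive and $\Phi$ is $\F_T$-measurable, jointly with their other variables.

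\medskip
\noindent\textbf{(H2)} The functions $b,\beta,f,\Phi$ are $C^1$ in $y$, and $b,\beta,f$ are continuous in $a$. There are a constant $C$ and a deterministic $\ell\in L^2(\R^d)\cap L^\infty(\R^d)$ such that
\[
|x_0|+|b|+|\beta|+|f_y|+|\Phi_y|\le\ell(x),\qquad|b_y|+|\beta_y|\le C,\qquad|f(t,x,0,a)|+|\Phi(x,0)|\le\ell(x)^2.
\]

The set $\mathcal U_{ad}$ of admissible controls consists of all progressive $U$-valued processes. A control is optimal if it minimizes $J$ over $\mathcal U_{ad}$. A \emph{relaxed control} is a progressive process $\mu$ with values in the space $\mathcal P(U)$ of probability measures on $U$. For $\phi\in\{b,\beta,f\}$ we set
\begin{equation}\label{linear}
\phi(t,x,y,\mu_t)=\int_U\phi(t,x,y,a)\,\mu_t(\d a),
\end{equation}
and we define $X^\mu$ and $J(\mu)$ by (\ref{state}) and (\ref{cost}) with these coefficients. An admissible $u$ is identified with $\delta_u$. We stress that (\ref{linear}) averages $\beta$ itself, unlike the usual relaxation of a diffusion. We often omit $t$ and $x$ from the coefficients.

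A \emph{solution} of (\ref{state}) is a progressive field $X$ with $\sup_t\esssup_x\E|X_t(x)|^2<\infty$ such that, for each $t$ and $\psi\in C_c^\infty(\R^d)$, the divergence below exists and
\[
(X_t-x_0,\psi)=\int_0^t\Big[\frac12(X_s,\Delta\psi)+(b(X_s,\mu_s),\psi)\Big]\d s+\int_0^t(\beta(X_s,\mu_s),\psi)\,\d W_s+\delta^B(\one_{[0,t]}\psi X).
\]
Here $(\cdot,\cdot)$ denotes the integral of the product over $\R^d$.

\subsection{Main Results}

The first two statements provide the state and the adjoint process. They hold for all $H\in(0,1)$ and are proved in the Appendix.

\begin{theorem}\label{wp}
Assume (H1) and (H2). For every relaxed control $\mu$, equation (\ref{state}) has a unique solution $X^\mu$. It satisfies $\sup_t\E_1\|X^\mu_t\|_t^2\le C$ and
\begin{equation}\label{mild}
X^\mu_t=S_{t,0}x_0+I_t\big(b(X^\mu,\mu),\beta(X^\mu,\mu)\big).
\end{equation}
\end{theorem}

By (\ref{ell}), $J$ is finite and bounded. Now fix $u\in\mathcal U_{ad}$ and write $X=X^u$. Let $b_y,\beta_y,f_y$ be evaluated along $(X,u)$, and $\Phi_y$ at $X_T$. The adjoint equation is
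\begin{equation}\label{adj}
p_t+\int_t^TS^*_{s,t}K_s\,\d W_s=S^*_{T,t}\Phi_y+\int_t^TS^*_{s,t}\big(b_yp_s+\beta_yK_s+f_y\big)\d s,\qquad t\in[0,T].
\end{equation}
Formally, this is the mild form of
\[
-\d p=\big(\tfrac12\Delta p+\mathbb D_{t,x}p+b_yp+\beta_yK+f_y\big)\d t-K\,\d W-\d N,\qquad p_T=\Phi_y,
\]
where $N$ is a martingale orthogonal to $W$, as in \cite{BJ}.

\begin{lemma}\label{adjlemma}
Assume (H1) and (H2). Equation (\ref{adj}) has a unique solution $(p,K)\in\V^*\times\V^*$. For $g,h\in\V$ and $Y=I(g,h)$,
\begin{equation}\label{duality}
\E_1\langle Y_T,\Phi_y\rangle+\int_0^T\E_1\langle Y_t,b_yp_t+\beta_yK_t+f_y\rangle\,\d t=\int_0^T\E_1\big[\langle g_t,p_t\rangle+\langle h_t,K_t\rangle\big]\d t.
\end{equation}
\end{lemma}

The ordinary Hamiltonian along $u$ is
\[
\Ham(t,a)=\int_{\R^d}\Big[f(t,x,X_t(x),a)+p_t(x)\,b(t,x,X_t(x),a)+K_t(x)\,\beta(t,x,X_t(x),a)\Big]\d x.
\]
By (\ref{ell}), the integrand is dominated, uniformly in $a$, by a function integrable for $\d x\,\d t\,\d\PP$. In particular $\Ham(t,\cdot)$ is continuous, $\d t\otimes\PP$-a.e. We can now state our main result.

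\begin{theorem}\label{main}
Let $H\in(0,1)$ and assume (H1). The following are equivalent.
\begin{enumerate}
\item[(i)] $H\ne1/2$ and $\sigma$ has no plateau.
\item[(ii)] For every problem satisfying (H2) and every relaxed control $\mu$, there are $u^n\in\mathcal U_{ad}$ such that
\[
\sup_{t\le T}\E_1\|X^{u^n}_t-X^\mu_t\|_t^2\to0\qquad\text{and}\qquad J(u^n)\to J(\mu).
\]
\item[(iii)] For every problem satisfying (H2), every optimal control $u$ satisfies
\begin{equation}\label{PMP}
\Ham(t,u_t)=\min_{a\in U}\Ham(t,a),\qquad\d t\otimes\PP\text{-a.e.}
\end{equation}
\end{enumerate}
\end{theorem}

We prove (i)$\Rightarrow$(ii)$\Rightarrow$(iii) here, and (iii)$\Rightarrow$(i) in Section 4. The first lemma says that independent paths shift the initial part of the noise differently. It is the only place where (i) is used directly.

\begin{lemma}\label{sep}
Assume (i). Let $0<\tau<s<t\le T$ and $x\in\R^d$. Then $\bP^{t,x}$-a.s.\ there are $j\in\mathbb J$ and a rational $r\in(0,\tau)$ with $\hat k_j^Z(r)\ne\hat k_j^{Z'}(r)$.
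\end{lemma}

\begin{proof}
Suppose that no such pair $(j,r)$ exists, and put $g_j(q)=\sigma_j(Z_q)-\sigma_j(Z'_q)$. By (\ref{dR}), the function
\[
r\mapsto\int_s^tg_j(q)\big(q^{2H-1}-(q-r)^{2H-1}\big)\d q
\]
vanishes at the rationals of $(0,\tau)$. It is analytic on $(-s,s)$, so all its derivatives at $0$ vanish. Since $2H$ is not an integer, this gives $\int_s^tg_j(q)q^{2H-1-n}\d q=0$ for all $n\ge1$. The polynomials in $1/q$ are dense in $C([s,t])$, so $g_j=0$. Thus $\sigma(Z)=\sigma(Z')$ on $[s,t]$.

Assume that this event has positive probability. By independence, there is a deterministic continuous path $\lambda:[s,t]\to\R^{\mathbb J}$ such that $\sigma(Z)=\lambda$ on $[s,t]$ with positive probability. For $q<t$ the variable $Z_q$ has a density, so the level set $\{\sigma=\lambda(q)\}$ has positive Lebesgue measure. Only countably many level sets can have positive measure. Each coordinate of $\lambda$ is therefore a continuous function with countable range, hence constant. This is a plateau, contrary to (i).
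\end{proof}

Fix $\tau\in(0,T/2)$, and enumerate $\mathbb J\times(\mathbb Q\cap(0,\tau))$ as $(j_i,r_i)_{i\ge1}$. We divide $\Omega_2$ into $\F^B_\tau$-measurable cells according to the value of
\[
c_n(\omega)=\big(\lfloor2^n\omega_{j_i}(r_i)\rfloor\big)_{i\le n}\in\mathbb Z^n.
\]
On an auxiliary space with expectation $\E_\theta$, let the labels $\theta_c$, $c\in\mathbb Z^n$, be independent and uniform on $[0,1]$. Put $\Theta_n(\omega)=\theta_{c_n(\omega)}$. The next lemma is the law of large numbers announced in the Introduction.

\begin{lemma}\label{lln}
Assume (H1) and (i), and let $\tau<s<t\le T$. Let $g(x,\omega,\vartheta)$ be a Borel function with $|g|\le2\ell(x)$, where $\ell\in L^2\cap L^\infty$, and with $\int_0^1g(x,\omega,\vartheta)\,\d\vartheta=0$. Put $g_n(x,\omega)=g(x,\omega,\Theta_n(\omega))$. Then
\[
\lim_{n\to\infty}\E_\theta\|S_{t,s}g_n\|_t^2=0.
\]
\end{lemma}

\begin{proof}
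Take $N\ge\max_{i\le n}j_i$, so that $\Theta_n$ is $\G_N$-measurable. Then $\E_2[g_n|\G_N]=g^N(x,\omega,\Theta_n(\omega))$, where $g^N$ is obtained from $g$ by integrating out the coordinates $\omega_j$, $j>N$. The function $g^N$ is again bounded by $2\ell$ and centered in $\vartheta$. Squaring (\ref{FK}) gives
\[
\big|\E_2[S_{t,s}g_n|\G_N]\big|^2=\bE^{t,x}\Big[\kappa_N^Z\kappa_N^{Z'}\,g^N\big(Z_s,\A^Z\omega,\Theta_n(\A^Z\omega)\big)\,g^N\big(Z'_s,\A^{Z'}\omega,\Theta_n(\A^{Z'}\omega)\big)\Big].
\]
If $\A^Z\omega$ and $\A^{Z'}\omega$ lie in different cells, the last two factors are independent and centered under $\E_\theta$. They can lie in the same cell only on the event
\[
D_n=\Big\{\big|\hat k^Z_{j_i}(r_i)-\hat k^{Z'}_{j_i}(r_i)\big|<2^{-n}\ \text{for all }i\le n\Big\},
\]
which does not depend on $\omega$. By H\"older's inequality and (H1), for a.e.\ $x$,
\[
\E_\theta\E_2\big|\E_2[S_{t,s}g_n|\G_N]\big|^2\le4\|\ell\|_\infty^2\,\bE^{t,x}\big[e^{Q_N(Z,Z')}\one_{D_n}\big]\le4\|\ell\|_\infty^2\,\Lambda^{1/4}\,\bP^{t,x}(D_n)^{3/4}.
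\]
Letting $N\to\infty$, we obtain the same bound for $\E_\theta\E_2|S_{t,s}g_n(x)|^2$. The events $D_n$ decrease, and their intersection is null by Lemma \ref{sep}. Hence $S_{t,s}g_n\to0$ in measure, jointly in the labels and in $(x,\omega)$, over bounded sets of $x$. Finally, $|S_{t,s}g_n|\le2S_{t,s}\ell$ and $\|S_{t,s}\ell\|_t\le\|\ell\|_s<\infty$. Dominated convergence completes the proof.
\end{proof}

\begin{proof}[Proof of (i)$\Rightarrow$(ii)]
Choose a Borel map $\Upsilon:\mathcal P(U)\times[0,1]\to U$ such that $\Upsilon(\nu,\cdot)$ has law $\nu$ under Lebesgue measure \cite[Lemma 3.22]{Ka}. Fix $a_0\in U$ and define
\[
u^n_t=a_0\quad(t\le\tau),\qquad u^n_t=\Upsilon(\mu_t,\Theta_n)\quad(t>\tau).
\]
For each value of the labels this is an admissible control. Constants below do not depend on $\tau$, $n$ or the labels.

\textbf{Step 1: the state.} Put
\[
g^n_s=b(X^\mu_s,u^n_s)-b(X^\mu_s,\mu_s),\qquad h^n_s=\beta(X^\mu_s,u^n_s)-\beta(X^\mu_s,\mu_s).
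\]
By (\ref{mild}), (\ref{basic}), the Lipschitz property and Gronwall's lemma,
\[
\sup_t\E_1\|X^{u^n}_t-X^\mu_t\|_t^2\le C\sup_t\int_0^t\E_1\big[\|S_{t,s}g^n_s\|_t^2+\|S_{t,s}h^n_s\|_t^2\big]\d s.
\]
The integrand is bounded by a constant, by (\ref{ell}). For $\tau<s<t-\tau$ we also have $\|S_{t,s}g\|_t\le\|S_{s+\tau,s}g\|_{s+\tau}$. The right side is therefore at most $C(\tau+\ep_n)$, where
\[
\ep_n=\int_\tau^{T-\tau}\E_1\big[\|S_{s+\tau,s}g^n_s\|_{s+\tau}^2+\|S_{s+\tau,s}h^n_s\|_{s+\tau}^2\big]\d s.
\]
For fixed $s>\tau$ and $\omega_1\in\Omega_1$, both $g^n_s$ and $h^n_s$ have the form required in Lemma \ref{lln}. Hence $\E_\theta\ep_n\to0$ by dominated convergence.

\textbf{Step 2: the cost.} By (\ref{ell}) and Step 1,
\[
|J(u^n)-J(\mu)|\le C(\tau+\ep_n)^{1/2}+C\tau+|e_n|,\qquad e_n=\E\int_\tau^T\!\!\int_{\R^d}\big[f(X^\mu_t,u^n_t)-f(X^\mu_t,\mu_t)\big]\d x\,\d t.
\]
Splitting the expectation over the cells writes $e_n$ as a sum of independent centered functions of the labels. The term of the cell $c$ is bounded by $\E[\one_{\{c_n=c\}}R]$, where $R=2\int_0^T\!\int(\ell^2+\ell|X^\mu_t|)\,\d x\,\d t$ is integrable. Thus
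\[
\E_\theta e_n^2\le\E[R]\,\sup_c\E[\one_{\{c_n=c\}}R].
\]
This tends to $0$, since $B_{j_1}(r_1)$ has a bounded density and therefore $\sup_c\PP(c_n=c)\to0$.

We can now choose $n$ and a value of the labels for which $\ep_n+|e_n|\le\tau$. Letting $\tau\to0$ proves (ii).
\end{proof}

Relaxed controls form a convex set, so we can use a convex variation in place of a spike.

\begin{lemma}\label{deriv}
Assume (H1) and (H2). Let $u,v\in\mathcal U_{ad}$ and $\mu^\ep=(1-\ep)\delta_u+\ep\delta_v$. With $\Ham$ the Hamiltonian along $u$,
\[
\lim_{\ep\downarrow0}\frac{J(\mu^\ep)-J(u)}\ep=\E\int_0^T\big[\Ham(t,v_t)-\Ham(t,u_t)\big]\d t.
\]
\end{lemma}

\begin{proof}
Write $X=X^u$, $X^\ep=X^{\mu^\ep}$ and $\bar\phi(y)=\phi(y,v)-\phi(y,u)$ for $\phi\in\{b,\beta,f\}$. By (\ref{basic}) and Gronwall's lemma, $\sup_t\E_1\|X^\ep_t-X_t\|_t^2\le C\ep^2$. By (\ref{basic}) and Picard iteration, there is a unique $Y\in\V$ with
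\[
Y=I\big(b_yY+\bar b(X),\ \beta_yY+\bar\beta(X)\big).
\]
Put $b_y^\ep=\int_0^1b_y(X+r(X^\ep-X),u)\,\d r$ and $R^\ep=\ep^{-1}(X^\ep-X)-Y$, and define $\beta^\ep_y$ likewise. Then $R^\ep=I(b^\ep_yR^\ep+g^\ep,\ \beta^\ep_yR^\ep+h^\ep)$, where
\[
g^\ep=(b^\ep_y-b_y)Y+\bar b(X^\ep)-\bar b(X)
\]
and $h^\ep$ is the same expression with $\beta$. The functions $b^\ep_y-b_y$ and $\beta^\ep_y-\beta_y$ are uniformly bounded and tend to $0$ locally in measure. Hence $g^\ep,h^\ep\to0$ in $\V$, and Gronwall's lemma gives $\sup_t\E_1\|R^\ep_t\|_t^2\to0$.

The same expansion of $f$ and $\Phi$, together with (\ref{ell}), shows that the limit in the statement equals
\[
\E_1\langle Y_T,\Phi_y\rangle+\int_0^T\E_1\langle Y_t,f_y\rangle\,\d t+\E\int_0^T\!\!\int_{\R^d}\bar f(X_t)\,\d x\,\d t.
\]
Apply (\ref{duality}) with $g=b_yY+\bar b(X)$ and $h=\beta_yY+\bar\beta(X)$. The terms containing $b_y$ and $\beta_y$ cancel, so the first two terms above add up to $\int_0^T\E_1[\langle\bar b(X_t),p_t\rangle+\langle\bar\beta(X_t),K_t\rangle]\d t$.
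\end{proof}

\begin{proof}[Proof of (ii)$\Rightarrow$(iii)]
By (ii), an optimal control $u$ also minimizes $J$ among relaxed controls. So the limit in Lemma \ref{deriv} is nonnegative for every $v$. Fix $a\in U$, and take $v=a$ on the progressive set $\{\Ham(t,a)<\Ham(t,u_t)\}$ and $v=u$ elsewhere. It follows that this set is null. Letting $a$ range over a countable dense subset of $U$ and using the continuity of $\Ham(t,\cdot)$, we obtain (\ref{PMP}).
\end{proof}

The first part of the next corollary applies even when no optimal control exists.

\begin{corollary}
Assume (H1), (H2) and (i).
\begin{enumerate}
\item[(a)] For every $\ep>0$ there is $u\in\mathcal U_{ad}$ with $J(u)\le\inf_{\mathcal U_{ad}}J+\ep$ and $\Ham(t,u_t)\le\inf_{a\in U}\Ham(t,a)+\ep$, $\d t\otimes\PP$-a.e.
\item[(b)] Suppose that $b$ and $\beta$ do not depend on $y$, that $f=f_1(t,x,y)+f_2(t,x,a)$, and that $f_1$ and $\Phi$ are convex in $y$. Then, whatever the set $U$, a control is optimal if and only if it satisfies (\ref{PMP}).
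\end{enumerate}
\end{corollary}

\begin{proof}
(a) The metric $\mathrm{dist}(u,v)=(\d t\otimes\PP)\{u\ne v\}$ makes $\mathcal U_{ad}$ complete. By (\ref{basic}) and dominated convergence, $J$ is continuous for this metric. Ekeland's principle \cite{Ek} gives an $\ep$-optimal $u$ which minimizes $J+\ep\,\mathrm{dist}(\cdot,u)$. The penalty amounts to adding $\ep\pi^{-d/2}e^{-|x|^2}\one_{\{a\ne u_t\}}$ to $f$, which does not change the adjoint equation. The preceding proofs use continuity in $a$ only in their very last step. They therefore give $\Ham(t,u_t)\le\Ham(t,a)+\ep$ a.e.\ for each fixed $a$, and we conclude by the continuity of the unpenalized $\Ham(t,\cdot)$.

(b) Necessity is Theorem \ref{main}. Conversely, $X^{\mu^\ep}$ is affine in $\ep$, so $J(\mu^\ep)$ is convex in $\ep$. Thus $J(v)-J(u)$ is at least the derivative in Lemma \ref{deriv}, which is nonnegative under (\ref{PMP}).
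\end{proof}

\section{Comparison with the Classical Case and Conclusion}

Condition (i) fails in two familiar situations. If $H=1/2$, then (\ref{state}) is an It\^o equation. If $\sigma$ does not depend on $x$, all paths $Z$ produce the same shift, and $S_{t,s}$ is the heat semigroup composed with the transformation used in \cite{BJ}. We now show that a single plateau, however small, already destroys the first-order principle. In this section,
\[
\psi(x)=e^{-|x|^2},\qquad\phi(y)=\sqrt{1+y^2}-1.
\]

\begin{proof}[Proof of (iii)$\Rightarrow$(i)]
Assume that (i) fails. Consider the problem
\[
U=\{0,1\},\quad x_0=0,\quad b=0,\quad\beta=a\psi(x),\quad\Phi=\psi(x)\phi(y),\quad f=-\pi^{-d/2}\psi(x)\,c_t\,a,
\]
where the progressive process $0\le c\le1$ will be chosen below. It satisfies (H2), with $\ell$ a multiple of $\sqrt\psi$.

\textbf{Step 1.} For $m$-a.e.\ $(x,\omega)$, the value $X^u_T(x)$ is the terminal value of the martingale
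\[
M_r=\int_0^rS_{T,s}(u_s\psi)(x,\omega)\,\d W_s
\]
on $\Omega_1$. Its bracket is at most $A(x,\omega)=\int_0^T\rho_{T,s}^2\,\d s<\infty$. Let $\varsigma=T\wedge\inf\{r:|M_r|=1\}$. Then
\[
\E_1\langle M\rangle_T\le\E_1\langle M\rangle_\varsigma+A\,\PP_1(\varsigma<T)\le(1+A)\,\E_1M_\varsigma^2.
\]
Since $\phi$ is convex and $\phi(y)\ge y^2/3$ on $[-1,1]$, we also have $\E_1\phi(M_T)\ge\E_1M_\varsigma^2/3$. With $w=\psi/(3+3A)$, which is positive and does not depend on $u$, we obtain
\begin{equation}\label{lower}
\E\int_{\R^d}\Phi(x,X^u_T(x))\,\d x\ge\int_0^T\E_1\int w\,\big(S_{T,s}(u_s\psi)\big)^2\,\d m\,\d s.
\end{equation}

\textbf{Step 2.} We construct a measurable $\gamma_s(\omega)\ge0$, not $\d s\otimes\PP_2$-a.e.\ zero, such that
\begin{equation}\label{gamma}
\int w\,\big(S_{T,s}(\chi\psi)\big)^2\,\d m\ge\E_2[\gamma_s\chi]
\end{equation}
for every $\F^B_s$-measurable $\chi:\Omega_2\to\{0,1\}$.

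If $H=1/2$, the shifts associated with $[s,T]$ do not change $\omega$ on $[0,s]$. Hence $S_{T,s}(\chi\psi)=\chi S_{T,s}\psi$, and we take $\gamma_s=\int w\,(S_{T,s}\psi)^2\,\d x$. This is not a.s.\ zero, because $\int S_{T,s}\psi\,\d m=\int\psi\,\d x>0$.

Suppose next that $\sigma$ has a plateau at the level $\lambda$. Let $E_s$ be the event that $\sigma(Z)=\lambda$ on $[s,T]$, and put $q_s(x)=\bE^{T,x}[\psi(Z_s)\one_{E_s}]$. By the Markov property, $q_s>0$ on a set of positive Lebesgue measure for all $s<T$ close to $T$. For such $s$ and $x$, (H1) gives
\[
\Lambda\ge\bP^{T,x}(E_s)^2\exp\Big(4(T-s)^{2H}\sum_{j\le N}\lambda_j^2\Big)\quad\text{for all }N,
\]
so $\lambda\in\ell^2$. All paths in $E_s$ thus produce one and the same Cameron--Martin shift $\T$, with inverse $\A$ and density $\kappa>0$. Keeping only these paths in $\Pi_{s,T}$, and using (\ref{dual}) and the reversibility of Brownian motion, we find
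\[
S_{T,s}(\chi\psi)\ge q_s\,\kappa\,\chi(\A).
\]
The left side of (\ref{gamma}) is therefore at least $\E_2[\kappa^2\chi(\A)\int wq_s^2\,\d x]$. By the Cameron--Martin formula this equals $\E_2[\gamma_s\chi]$ with $\gamma_s=(\kappa\int wq_s^2\,\d x)\circ\T>0$. For the remaining values of $s$ we put $\gamma_s=0$.

\textbf{Step 3.} Let $c_s$ be a progressive version of $1\wedge\E_2[\gamma_s|\F^B_s]$. By (\ref{lower}) and (\ref{gamma}),
\[
J(u)\ge\E\int_0^T(\gamma_s-c_s)u_s\,\d s\ge0=J(0).
\]
So $u=0$ is optimal. Along this control $X=0$ and $\Phi_y=f_y=0$, whence $p=K=0$. Consequently $\Ham(t,1)-\Ham(t,0)=-c_t$, which is negative on a set of positive measure. Thus (iii) fails, and Theorem \ref{main} is proved.
\end{proof}

The difference from the classical case is also visible in the value of a problem with deterministic coefficients.

\begin{example}
Take a single fractional Brownian motion, $\sigma(x)=\ep\sin x_1$, and
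\[
U=\{-1,1\},\qquad x_0=0,\qquad b=f=0,\qquad\beta=a\psi(x),\qquad\Phi=\psi(x)\phi(y).
\]
If $\ep=0$ or $H=1/2$, then $|S_{T,s}(u_s\psi)|=S_{T,s}\psi$. Given $\omega$, the variable $X^u_T(x)$ is then centered Gaussian with variance $\int_0^T(S_{T,s}\psi)^2\,\d s$, whatever the control. Hence $\inf J>0$.

If $\ep\ne0$ and $H\neq1/2$, apply Theorem \ref{main} to $\mu=\frac12(\delta_{-1}+\delta_1)$, for which $X^\mu=0$. It gives $\inf J=0$. The controller can therefore make the effect of the Brownian noise arbitrarily small, although $|\beta|=\psi$ for every action.
\end{example}

In conclusion, for equation (\ref{state}) under (H1) and (H2), the first-order principle can fail only if the noise is white in time or has a spatial plateau, and in both cases it does fail for some problem. We have not determined the sharp second-order condition in the presence of a plateau.

\section{Appendix}

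\begin{proof}[Proof of Lemma \ref{prop}]
\textbf{Step 1: construction and (a).} For fixed $x$, the sequence $\rho^N=\bE^{t,x}[\kappa_N^Z]$ is a positive $(\G_N)$-martingale with mean $1$. Its second moment is $\bE^{t,x}[e^{Q_N}]\le\Lambda^{1/4}\le\Lambda$. Let $\rho_{t,s}$ be its limit, a.s.\ and in $L^2(\PP_2)$.

The measures $\int\bP_{s,x}\,\d x$ and $\int\bP^{t,x}\,\d x$ coincide on paths indexed by $[s,t]$. Together with (\ref{CM}), this gives, for $\G_N$-measurable $g,G\ge0$,
\begin{equation}\label{finiteN}
\langle g,\Pi_{s,t}G\rangle=\int G(x,\omega)\,\bE^{t,x}\big[\kappa^Z_N(\omega)\,g(Z_s,\A^Z\omega)\big]\,\d m.
\end{equation}
For $g=1$ we obtain $\langle1,\Pi_{s,t}G\rangle=\langle\rho_{t,s},G\rangle$. By a monotone class argument this holds for all $G\ge0$. So $\Pi_{s,t}$ respects $m$-null sets. For $0\le g\in L^1(m)$, the finite measure $G\mapsto\langle g,\Pi_{s,t}G\rangle$ therefore has a density with respect to $m$, which we call $S_{t,s}g$. We extend $S_{t,s}$ by monotone limits and by linearity. It preserves the integral with respect to $m$, and $S_{t,s}1=\rho_{t,s}$.

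The shifts are additive over adjacent time intervals. The Markov property of $Z$ thus gives $\Pi_{s,r}\Pi_{r,t}=\Pi_{s,t}$, and hence $S_{t,r}S_{r,s}=S_{t,s}$. Since $\Pi_{s,t}$ preserves $\G_N$-measurability, (\ref{finiteN}) implies (\ref{FK}). If $g$ is $\F^B_t$-measurable, so are $g^N$ and the right side of (\ref{FK}). By martingale convergence, so is $S_{t,s}g$.

\textbf{Step 2: (b).} Only the negative moment remains to be bounded. Consider the Ornstein--Uhlenbeck operator
\[
OF(\omega)=\int F\big(\tfrac12\omega+\tfrac{\sqrt3}2\omega'\big)\PP_2(\d\omega').
\]
Borell's reverse hypercontractive inequality \cite{Bo} states that the Ornstein--Uhlenbeck operator with correlation $r$ satisfies $\|O_rF\|_q\ge\|F\|_p$ for $F\ge0$, whenever $q<p<1$ and $r^2\le(1-p)/(1-q)$. With $r=p=1/2$ and $q=-1$, it reads $\E_2[1/OF]\le(\E_2\sqrt F)^{-2}$.

Let $\tilde\rho^N$ be defined like $\rho^N$, with $2\sigma$ in place of $\sigma$. Then $O\tilde\rho^N=\rho^N$, and $\E_2(\tilde\rho^N)^2\le\Lambda$ by (H1). By H\"older's inequality,
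\[
1=\E_2\tilde\rho^N\le\big(\E_2\sqrt{\tilde\rho^N}\big)^{2/3}\big(\E_2(\tilde\rho^N)^2\big)^{1/3}.
\]
Hence $\E_2[1/\rho^N]\le\Lambda$, and Fatou's lemma gives the claim.

\textbf{Step 3: (c).} Let $\|g\|_s<\infty$. Since $2|g|\le g^2/\rho_s+\rho_s$ and $S_{t,s}\rho_s=\rho_t$, the function $S_{t,s}g$ is well defined. Apply $S_{t,s}$ to the inequality $g^2/\rho_s+2rg+r^2\rho_s\ge0$, for rational $r$. The discriminant gives
\[
(S_{t,s}g)^2\le\rho_t\,S_{t,s}(g^2/\rho_s).
\]
Dividing by $\rho_t$ and integrating yields $\|S_{t,s}g\|_t\le\|g\|_s$. The inclusion $S_{t,s}V_s\subset V_t$ follows from Step 1. The formula for the adjoint follows from (\ref{dual}) and the $\F^B_s$-measurability of $\rho_s$.

\textbf{Step 4: (d).} It suffices to show that $\|S^*_{t,s}G\|_{s,*}\to\|G\|_{t,*}$ as $s\uparrow t$. Since the $S^*_{t,s}$ are contractions, we may restrict $G$ to a dense subset of $V_t^*$. We take $G$ to be a bounded Lipschitz function of $x$ and of finitely many values $\omega_j(r)$ with $r<t$, vanishing for $x$ outside a ball $D$.

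For $s$ close to $t$, the function $\Pi_{s,t}G$ is $\F^B_s$-measurable and so equals $S^*_{t,s}G$. By (\ref{dual}),
\[
\|G\|_{t,*}^2-\|S^*_{t,s}G\|_{s,*}^2=\int\big(\Pi_{s,t}(G^2)-(\Pi_{s,t}G)^2\big)\rho_s\,\d m.
\]
The variance in this integral is at most
\[
\bE_{s,x}\big|G(Z_t,\T^Z\omega)-G(x,\omega)\big|^2\le C\,\bE_{s,x}\Big[\big(|Z_t-x|+\eta_s\big)^2\big(\one_D(x)+\one_D(Z_t)\big)\Big].
\]
Here $\eta_s$ is a deterministic bound for the finitely many shifts involved, and $\eta_s\to0$ by the integrability of (\ref{dR}). The right side does not depend on $\omega$, and its integral in $x$ tends to $0$. Since $\E_2\rho_s=1$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{wp}]
\textbf{Step 1: the linear equation.} Let $g,h$ be progressive fields bounded by $\ell$. We claim that (\ref{state}), with $g,h$ in place of $b,\beta$, has the unique solution
\[
\bar X_t=S_{t,0}x_0+I_t(g,h).
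\]
We have $|S_{t,s}g_s|+|S_{t,s}h_s|\le2\|\ell\|_\infty\rho_{t,s}$, and similarly for $x_0$. Lemma \ref{prop}(b) and the It\^o isometry therefore give $\sup_t\esssup_x\E|\bar X_t(x)|^2<\infty$.

By (\ref{aphi}) and the stochastic Fubini theorem, a progressive field $X$ with this moment bound is a solution if and only if, for every $\varphi$, the field $w=\E_2[F_\varphi X]$ is a distributional solution of
\begin{equation}\label{w}
\d w=\big(\tfrac12\Delta w+ia_\varphi w+\E_2[F_\varphi g]\big)\d t+\E_2[F_\varphi h]\,\d W,\qquad w_0=x_0\,\E_2[F_\varphi].
\end{equation}
This is a linear heat equation with a deterministic potential in $L^1(0,T;L^\infty)$. It has at most one solution with bounded second moments. Indeed, the difference of two solutions, tested against $\eta\in L^\infty(\Omega_1)$, is a bounded solution of the homogeneous equation, and it vanishes by Duhamel's formula and Gronwall's lemma. The solution is given by variation of constants with the Feynman--Kac propagator
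\[
\Gamma_{t,s}\psi(x)=\bE^{t,x}\Big[\psi(Z_s)\exp\Big(i\int_s^ta_\varphi(r,Z_r)\,\d r\Big)\Big].
\]
On the other hand, (\ref{holder}) gives $F_\varphi(\T^z)=F_\varphi\exp(i\int_s^ta_\varphi(r,z_r)\,\d r)$ a.s. Applying (\ref{FK}) and (\ref{CM}) with $N$ large, we obtain
\[
\E_2[F_\varphi S_{t,s}g_s]=\Gamma_{t,s}\E_2[F_\varphi g_s].
\]
The map $\E_2[F_\varphi\,\cdot\,]$ is bounded from $V_t$ to $L^2(\R^d)$, so it commutes with the integrals defining $I_t$. Hence $\E_2[F_\varphi\bar X]$ is the solution of (\ref{w}), and $\bar X$ solves the linear equation. Any other solution $X$ satisfies $\E_2[F_\varphi X_t]=\E_2[F_\varphi\bar X_t]$ for all $\varphi$. Countably many $F_\varphi$, with $\varphi_j$ step functions, separate the elements of $L^2(\Omega_2)$. Thus $X=\bar X$.

\textbf{Step 2: the nonlinear equation.} The fields $b(X,\mu)$ and $\beta(X,\mu)$ are bounded by $\ell$. By Step 1, $X$ solves (\ref{state}) if and only if it satisfies (\ref{mild}). In that case $\sup_t\E_1\|X_t\|_t^2\le C$, by (\ref{ell}) and (\ref{basic}). The coefficients are Lipschitz in $y$. By (\ref{basic}), the right side of (\ref{mild}) is therefore a contraction on $\V$ for the equivalent norm $(\int_0^Te^{-\lambda t}\E_1\|\cdot\|_t^2\,\d t)^{1/2}$, when $\lambda$ is large. This gives existence and uniqueness.
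\end{proof}

\begin{proof}[Proof of Lemma \ref{adjlemma}]
We follow the method of Hu and Peng \cite{HP}. First replace $\Phi_y$ by a given $\xi\in L^2(\Omega_1;V_T^*)$, and $b_yp+\beta_yK+f_y$ by a given $F\in\V^*$. The martingale representation theorem on $\Omega_1$, applied measurably in $s$, gives
\[
\xi=\E_1\xi+\int_0^T\xi'_r\,\d W_r,\qquad F_s=\E_1F_s+\int_0^sF'_{s,r}\,\d W_r.
\]
Define
\begin{equation}\label{pK}
p_t=\E_1\Big[S^*_{T,t}\xi+\int_t^TS^*_{s,t}F_s\,\d s\,\Big|\,\F^W_t\Big],\qquad K_r=S^*_{T,r}\xi'_r+\int_r^TS^*_{s,r}F'_{s,r}\,\d s.
\end{equation}
These fields belong to $\V^*$. They solve the equation by the stochastic Fubini theorem and the identity $S^*_{r,t}S^*_{s,r}=S^*_{s,t}$.

For uniqueness, consider a solution with $\xi=0$ and $F=0$. Conditioning on $\F^W_t$ gives $p=0$. The It\^o isometry then gives $S^*_{s,t}K_s=0$ for all rational $t<s$, for a.e.\ $(s,\omega_1)$. So $K=0$ by Lemma \ref{prop}(d).

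When $\xi=0$, the Cauchy--Schwarz inequality in (\ref{pK}) and the bound $\int_0^s\E_1\|F'_{s,r}\|^2_{s,*}\,\d r\le\E_1\|F_s\|_{s,*}^2$ yield
\[
\int_0^Te^{\lambda t}\,\E_1\big[\|p_t\|_{t,*}^2+\|K_t\|_{t,*}^2\big]\d t\le\frac{T+1}\lambda\int_0^Te^{\lambda s}\,\E_1\|F_s\|_{s,*}^2\,\d s.
\]
Now $b_y$ and $\beta_y$ are bounded, and by (\ref{ell}) we have $f_y\in\V^*$ and $\Phi_y\in L^2(\Omega_1;V_T^*)$. For large $\lambda$, the contraction principle therefore gives a unique solution of (\ref{adj}).

Finally, let $Y=I(g,h)$. By the It\^o isometry,
\[
\E_1\langle Y_s,F_s\rangle=\int_0^s\E_1\big[\langle g_r,S^*_{s,r}F_s\rangle+\langle h_r,S^*_{s,r}F'_{s,r}\rangle\big]\d r,
\]
and the same formula holds for $\E_1\langle Y_T,\xi\rangle$ with $\xi,\xi'$ in place of $F_s,F'_{s,\cdot}$. Integrating the first identity in $s$, adding the second, and using (\ref{pK}), we obtain (\ref{duality}).
\end{proof}

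\end{document}
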